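# An Ising Criterion for Estimating Causal Effects from Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal effect can be recoverable from missing-not-at-random data and still be out of reach of any realistic sample, because recovery formulas need records in which many variables are observed together. In this paper we determine when the required sample size is independent of the number of variables. Suppose that each response probability depends on at most $d$ other partially observed variables, which can change it by a factor of at most $\Gamma$. For tree-like dependence we prove a necessary and sufficient criterion: an Ising model on the graph of these dependencies must have no long-range order. Its magnetization also gives the exact worst-case ambiguity left by unrecorded causes of missingness. The criterion yields a sharp threshold at $\Gamma=(d+1)/(d-1)$, for tree-like graphs and for almost all graphs with $d$ parents per indicator. Below the threshold, a reweighted covariate adjustment attains error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ records, at any fixed response rate. Above it, if low response rates are allowed, every estimator needs $\exp(n^{\Omega(1)})$ records on $n$ variables. For arbitrary graphs we prove the polynomial bound when $\Gamma<d/(d-1)$.

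## 1 Introduction

Most causal effects reported from observational studies are computed by covariate adjustment,

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z).\tag{1}$$

The formula is attractive because it is local. A study may record thousands of variables, but only the few in $\mathbf X\cup\mathbf Y\cup\mathbf Z$ enter the estimate.

Missing values threaten this locality. Saadati and Tian [15] characterized when (1) may simply be evaluated on the records in which $\mathbf X,\mathbf Y,\mathbf Z$ are observed, a procedure they call *m-adjustment*. Their criterion requires the relevant missingness indicators to be independent of the outcome under intervention. It fails, for example, in a survey on job training and income if debt affects both income and the willingness to report it.

One can then weight each record by the inverse probability that income is reported given debt. But debt may itself be missing, for reasons that depend on health, which may be missing too. Each correction calls for further variables. The effect remains recoverable [9], but the weights use only records in which all these variables are present, and such records can be exponentially rare.

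The goal of this paper is to determine when this regress can be cut short, and when no estimator can avoid its cost. Our contributions are as follows.

- We introduce *cluster adjustment*, an expansion whose first term is m-adjustment. For tree-like graphs we show that the worst-case ambiguity caused by unrecorded variables $L$ steps away is given exactly by an Ising magnetization (Theorem 1).
- We prove that a family of tree-like graphs admits a sample size independent of the graph if and only if this magnetization tends to zero (Theorem 2).
- We locate the threshold between polynomial and stretched-exponential sample size at $\Gamma=(d+1)/(d-1)$, including the behavior at the threshold (Theorem 3). The same threshold holds for almost all graphs (Corollary 1).
- We give a polynomial bound for every graph when $\Gamma<d/(d-1)$ (Theorem 4), and extend the upper bounds to selection bias.

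## 2 Definitions and Related Work

**M-graphs.** We use structural causal models [12] and m-graphs [9]. The variables $\mathbf V$ consist of a fully observed set $\mathbf V_o$ and a partially observed set $\mathbf V_m=\{V_1,\dots,V_n\}$. The indicator $R_i$ equals 1 when $V_i$ is observed, and indicators are not parents of variables in $\mathbf V$. A *record* consists of $\mathbf V_o$, all indicators, and the observed part of $\mathbf V_m$. Records are independent and identically distributed.

Write $\pi_i(\mathbf u)$ for the probability that $R_i=1$ when its parents take the value $\mathbf u$. Let $D(i)=\{j: V_j\to R_i\}$ index its partially observed parents.

Fix integers $d,s\ge2$ and constants $0<a<1$, $\Gamma>1$ and $0<\kappa\le1/2$. Put

$$\theta=\frac{\Gamma-1}{\Gamma+1}.$$

Unspecified positive constants $c,K$ depend only on these five parameters.

**Definition 1 (Regular Model).** A model, with a query $P(\mathbf y\mid do(\mathbf x))$ and a set $\mathbf Z$, is *regular* if:

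a) All parents of $R_i$ lie in $\mathbf V\setminus\{V_i\}$, and $R_i$ has no bidirected edge. At most $d$ of its parents are partially observed, and at most $s$ are fully observed.

b) $a\le\pi_i\le 1$, and $\pi_i(\mathbf u)\le\Gamma\pi_i(\mathbf u')$ whenever $\mathbf u$ and $\mathbf u'$ agree on the fully observed parents.

c) $\mathbf Z$ is a valid adjustment set [16], so that (1) holds, and $P(\mathbf x\mid\mathbf z)\ge\kappa$ whenever $P(\mathbf z)>0$.

d) $|\mathbf X\cup\mathbf Y\cup\mathbf Z|\le s$, and each variable in $\mathbf V$ takes at most $s$ values.

The causal graph on $\mathbf V$ is otherwise arbitrary, and the $\pi_i$ are unknown. The parameter $\Gamma$ measures the departure from missingness at random. It does not limit how much is missing.

By (a), the indicators are independent given $\mathbf V$. The effect is always recoverable, by the formula of Mohan, Pearl and Tian [9]:

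$$P(\mathbf v)=\frac{P(\mathbf v,\mathbf R=1)}{\prod_i\pi_i},\qquad \pi_i(\mathbf u)=P(R_i=1\mid \mathbf u,\mathbf R_{D(i)}=1).\tag{2}$$

**Definition 2 (Response Graph).** The *response graph* $H$ has nodes $1,\dots,n$ and an arc $i\to j$ for each $j\in D(i)$. Its *root set* $A$ indexes $\mathbf V_m\cap(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. We assume $1\le|A|<s$. The graph $H_k$ is obtained by deleting the arcs that leave nodes at distance at least $k$ from $A$.

An arc $i\to j$ says that weighting for $V_i$ requires observing $V_j$. Directed cycles are allowed.

**Definition 3 (Sample Complexity).** $N(H,\varepsilon)$ is the least $N$ with the following property. For every m-graph and query with response graph $H$, some estimator based on $N$ records has error at most $\varepsilon$ with probability at least $3/4$ in every regular model.

Our lower bounds on $N$ assume that the class admits moderately low response rates:

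$$a\Gamma\le1\quad\text{and}\quad a(1+\theta)\le 2/3.\tag{L}$$

This holds whenever $a\le\min(1/3,1/\Gamma)$. No upper bound uses (L).

**Recovery and estimation.** Graphical work has mainly asked whether a quantity is recoverable [9, 11, 15]. Estimators are developed in [5, 8, 18], most recently the recursive weighting procedures of Guo and Nabi [5]. These works treat a fixed graph as the sample grows. Without graphical restrictions, bounds on response probabilities leave an error that no sample removes [1, 7, 19]. Population recovery gives dimension-free guarantees for erasures that are completely at random [10, 13]. We know of no earlier work that connects these questions with the Ising model or locates the threshold found here.

**Borrowed techniques.** Our weights iterate the augmentation idea of Robins, Rotnitzky and Zhao [14]. Their truncation in Theorem 3 uses Barvinok's interpolation method [2], and the proof of Theorem 4 is in the spirit of disagreement percolation [3]. The lower bounds combine Le Cam's two-point method with parity secret sharing and an amplification scheme reminiscent of Valiant's [17]. The Ising recursion on trees is classical; see Lyons [6].

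## 3 Cluster Adjustment and the Ising Criterion

Choose a *center* $c_i\in[a,1]$, which may depend on the fully observed parents of $R_i$, and write

$$\frac1{\pi_i}=\frac1{c_i}+\Big(\frac1{\pi_i}-\frac1{c_i}\Big).$$

Only the second term requires the variables in $D(i)$. We weight for those variables in that term alone, and repeat.

**Definition 4 (Cluster Weight).** A set $C$ of nodes, possibly empty, is a *cluster* if each of its nodes is reached from $A\cap C$ by a directed path inside $C$. Its boundary is $\partial C=\big(A\cup\bigcup_{i\in C}D(i)\big)\setminus C$. A *taper of size $k$* is a function $\tau$ from clusters to $[0,1]$ that vanishes when $|C|>k$. Its *cluster weight* is

$$W_\tau=\sum_C\tau(C)\prod_{i\in C}R_i\Big(\frac1{\pi_i}-\frac1{c_i}\Big)\prod_{i\in\partial C}\frac{R_i}{c_i}.\tag{3}$$

Each term vanishes unless all the variables it needs are observed, so $W_\tau$ is a function of the record. *Cluster adjustment* evaluates (1) on the records weighted by $W_\tau$.

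For example, suppose $A=\{1\}$ and $H$ is the path $1\to2\to\cdots$. The first two terms, before tapering, are

$$\frac{R_1}{c_1}+R_1\Big(\frac1{\pi_1(V_2)}-\frac1{c_1}\Big)\frac{R_2}{c_2}.$$

With a constant center, the first term gives m-adjustment up to normalization.

**Lemma 1.** Let $q_i=1-\pi_i/c_i$. Then

$$E[W_\tau\mid\mathbf V]=f_\tau(q):=\sum_C\tau(C)\prod_{i\in C}q_i\prod_{i\in\partial C}(1-q_i).$$

If $\tau\equiv1$, then $f_\tau\equiv1$.

*Proof.* The formula follows from the independence of the indicators given $\mathbf V$. For $q\in[0,1]^n$, declare each node $i$ open independently with probability $q_i$. Exactly one cluster has all its nodes open and all its boundary nodes closed. So the products sum to 1 on $[0,1]^n$, and hence as polynomials. ∎

We use two rules for the centers, each applied with the fully observed parents held fixed:

- The *midpoint rule* $c_i=(\min\pi_i+\max\pi_i)/2$ gives $q\in[-\theta,\theta]^n$.
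- The *maximum rule* $c_i=\max\pi_i$ gives $q\in[0,1-1/\Gamma]^n$.

The next proposition reduces estimation to finding a small taper with $f_\tau$ close to 1.

**Proposition 1 (Estimating Cluster Adjustment).** Let $0<\beta\le1$. Suppose a taper of size $k$ satisfies $|f_\tau-1|\le\beta$ on one of these two boxes. Then cluster adjustment with estimated $\pi_i$ has error at most $8(1+1/\kappa)\beta$ with probability at least $3/4$. It uses at most $K^{k+1}/\beta^2$ records and arithmetic operations.

**Definition 5 (Tree-Like Graph).** $H$ is *tree-like* if each node is the end of at most one directed path that starts in $A$, has no other node in $A$, and repeats no node.

These paths form a forest rooted at $A$, which defines children and depth. Arcs back to an ancestor or to a root are allowed. In particular, two variables may affect each other's missingness.

For $m_j\in[0,1]$, let

$$\bigoplus_j m_j=\frac{\prod_j(1+m_j)-\prod_j(1-m_j)}{\prod_j(1+m_j)+\prod_j(1-m_j)}=\tanh\sum_j\operatorname{artanh}m_j,$$

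where an empty $\bigoplus$ is 0.

**Definition 6 (Ising Criterion).** In a tree-like graph, set

$$\mu_0(i)=1,\qquad \mu_L(i)=\theta\bigoplus_{j\text{ child of }i}\mu_{L-1}(j),\qquad \mu_L(H)=\max_{i\in A}\mu_L(i).$$

A family $\mathcal H$ of tree-like graphs satisfies the *Ising criterion* if $\sup_{H\in\mathcal H}\mu_L(H)\to0$ as $L\to\infty$.

To explain the name, consider the Ising model on the subtree of $i$ with inverse temperature $\frac12\log\Gamma$, and fix the spins $L$ levels below $i$ to $+1$. The expected spin at $i$ is $\mu_L(i)/\theta$. This quantity has an exact meaning for missing data.

**Theorem 1 (Unrecorded Causes of Missingness).** Let $H$ be tree-like, with the outcome $Y$ as its only root, and let $b=a\Gamma\le1$. Suppose the variables of depth at least $L\ge1$, and their indicators, are never recorded. Consider pairs of regular models with a common m-graph, response graph $H$, all $\pi_i\in[a,b]$, and the same recorded distribution. The largest difference between their values of $P(y\mid do(\mathbf x))$ is exactly $\mu_L(H)$.

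The case $L=1$ is the usual bound for selection with bounded probabilities (compare [1]). On a path the ambiguity is $\theta^L$. On a branching tree it need not tend to zero, so arbitrarily remote variables can matter.

The same quantity governs the sample size when every variable is recorded and the effect is recoverable.

**Theorem 2 (Ising Criterion).** Assume (L), and let $\mathcal H$ be a family of tree-like response graphs. Then $\sup_{H\in\mathcal H}N(H,\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if $\mathcal H$ satisfies the Ising criterion.

As an example, let $\mathcal H$ consist of the finite truncations of an infinite tree with branching number $\mathrm{br}$. Lyons [6] proved that the magnetization tends to zero if $\theta\cdot\mathrm{br}<1$ and does not if $\theta\cdot\mathrm{br}>1$. The sample size is therefore bounded in the first case and unbounded, for small $\varepsilon$, in the second.

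All upper bounds are proved in Appendix A and all lower bounds in Appendix B.

## 4 The Threshold for Polynomial Sample Size

### 4.1 Tree-like graphs and typical graphs

Let

$$\Gamma_d=\frac{d+1}{d-1},$$

the value of $\Gamma$ at which $d\theta=1$. Let $N_d(\varepsilon)$ be the supremum of $N(H,\varepsilon)$ over all tree-like $H$.

**Theorem 3 (Sharp Threshold).** Let $0<\varepsilon<1$.

a) If $\Gamma<\Gamma_d$, then $N_d(\varepsilon)\le(2/\varepsilon)^K$. Cluster adjustment attains this bound with $(2/\varepsilon)^K$ operations. The bound holds for any $H$ such that $H_k$ is tree-like for $k=\lceil K\log(2/\varepsilon)\rceil$.

b) If $\Gamma=\Gamma_d$, then $N_d(\varepsilon)$ is finite. Under (L), $N_d(\varepsilon)\ge\exp(c/\varepsilon^2)$ for small $\varepsilon$.

c) If $\Gamma>\Gamma_d$ and (L) holds, there is $\varepsilon_0>0$ with the following property. For large $L$, every $H$ that contains a complete $d$-ary tree of depth $L$, directed away from a root, has $N(H,\varepsilon_0)\ge\exp(e^{cL})$. For the tree itself, with $n$ nodes, this is $\exp(n^{\Omega(1)})$.

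The lower bounds hold with binary variables, a randomized treatment, no latent confounders, and response probabilities known to the estimator.

For example, take $d=2$, so that $\Gamma_d=3$. If all response probabilities lie in $[0.30,0.80]$, the size of the tree is irrelevant. If they lie in $[0.25,0.80]$, the sample may have to be stretched-exponential in it.

The threshold is also the threshold of a typical sparse graph.

**Corollary 1 (Almost All Graphs).** Fix $A$, and choose each $D(i)$ independently and uniformly among the $d$-subsets of the other nodes. With probability $1-O(n^{-1/3})$:

a) If $\Gamma<\Gamma_d$, then $N(H,\varepsilon)\le(2/\varepsilon)^K$ for all $n^{-c}\le\varepsilon<1$.

b) If $\Gamma>\Gamma_d$ and (L) holds, then $N(H,\varepsilon_0)\ge\exp(n^c)$.

*Proof.* Let $L=\lfloor\frac13\log_d n\rfloor$. A breadth-first search from $A$ to depth $L$ draws at most $2sn^{1/3}$ nodes, so it meets a node twice with probability $O(n^{-1/3})$. Otherwise the part of $H_L$ reached from $A$ consists of disjoint complete $d$-ary trees. Apply Theorem 3(a) and (c). ∎

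Some condition like (L) is needed for lower bounds with known response probabilities. On a $d$-ary tree, let all $\pi_i\in[1-3/d,1]$, an interval whose ratio exceeds $\Gamma_d$. With $c_i=1$ and $\tau\equiv1$, the weight is unbiased. The conditional second moments of its subtree factors satisfy

$$M_i=2-\pi_i+\frac{(1-\pi_i)^2}{\pi_i}\prod_{j\text{ child of }i}M_j.$$

For large $d$, induction gives $M_i\le1+4/d$, so the variance stays bounded.

### 4.2 Arbitrary graphs

**Theorem 4 (All Graphs).** If $\Gamma<d/(d-1)$, then $N(H,\varepsilon)\le(2/\varepsilon)^K$ for every response graph $H$ and all $0<\varepsilon<1$. Cluster adjustment attains this bound with nonnegative weights and $(2/\varepsilon)^K$ operations.

Under (L), the threshold for the worst graph therefore lies between $1+\frac1{d-1}$ and $1+\frac2{d-1}$. We do not know whether it equals the upper value.

## 5 Adjustment under both Selection Bias and Missing Data

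Let $S$ indicate inclusion in the sample, and suppose no edge joins $S$ to a missingness indicator. Given $\mathbf V$ and $S=1$, the indicators are still independent with probabilities $\pi_i$. The proof of Proposition 1 allows any law for $\mathbf V$, so on selected data it estimates

$$\sum_{\mathbf z}P(\mathbf y\mid\mathbf x,\mathbf z,S=1)P(\mathbf z\mid S=1).$$

Correa and Bareinboim [4] characterized when this expression equals $P(\mathbf y\mid do(\mathbf x))$. When it does, and $P(\mathbf x\mid\mathbf z,S=1)\ge\kappa$, the upper bounds in Theorems 2–4 hold for the number of selected records. Unlike the ms-adjustment criterion of [15], this does not require the missingness indicators to be independent of the outcome.

## 6 Conclusion

Recoverability alone does not say whether an effect can be estimated in a study with many incomplete variables. For tree-like response graphs, we showed that an Ising model decides this and also gives the exact sensitivity to unrecorded causes of missingness. The resulting threshold $(d+1)/(d-1)$ is sharp for these graphs and for almost all graphs with $d$ parents per indicator.

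Three questions remain open. The first is to close the gap in Section 4.2. The second is to find the best exponent $K$, since ours is large near the threshold. The third is to allow edges between missingness indicators.

## Appendix A: Proofs of the Upper Bounds

### Proof of Proposition 1

**Size of the weight.** Explore a cluster $C$ with a queue that initially holds $A$. Test the next node for membership in $C$. If it belongs, append those of its out-neighbors that have not yet been queued. When $|C|\le k$, this takes at most $s+dk$ tests.

The strings of answers are prefix-free, so there are at most $2^{s+dk}$ such clusters. Every factor in (3) has absolute value at most $1/a$. Hence

$$|W_\tau|\le M:=(2/a)^{s+dk}.$$

Only the set $B$ of nodes within distance $k$ of $A$ occurs, and $|B|\le s(d+1)^k$.

**Response probabilities.** Use two independent samples of size $N$. For $i\in B$ and a value $\mathbf u$ of the parents of $R_i$, let

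$$\nu_i(\mathbf u)=P(\mathbf u,\mathbf R_{D(i)}=1),\qquad \nu_i'(\mathbf u)=P(\mathbf u,\mathbf R_{D(i)}=1,R_i=1).$$

Then $\nu_i'=\nu_i\pi_i$ and $\nu_i(\mathbf u)\ge a^dP(\mathbf u)$. Let $\hat\nu_i,\hat\nu_i'$ be the frequencies in the first sample, and put $\delta_i=\|\hat\nu_i-\nu_i\|_1+\|\hat\nu_i'-\nu_i'\|_1$. We have $E\delta_i\le2s^{s+d}/\sqrt N$.

Let $\hat\pi_i$ minimize $\|\hat\nu_i'-\hat\nu_i\hat\pi_i\|_1$ over the tables that satisfy Definition 1(b). This is a linear program of constant size. Since $\pi_i$ is feasible, the minimum is at most $\delta_i$. Thus $\|\nu_i(\pi_i-\hat\pi_i)\|_1\le2\delta_i$, and

$$\sum_{\mathbf u}P(\mathbf u)\,|\pi_i(\mathbf u)-\hat\pi_i(\mathbf u)|\le2a^{-d}\delta_i.\tag{4}$$

**The joint table.** Build the centers and the weight from $\hat\pi$. For each value $\mathbf w$ of $(\mathbf X,\mathbf Y,\mathbf Z)$, let $U_{\mathbf w}=W_\tau 1\{(\mathbf X,\mathbf Y,\mathbf Z)=\mathbf w\}$. This is observable, because $W_\tau=0$ unless $\mathbf R_A=1$. Let $\hat P(\mathbf w)$ be the positive part of its average over the second sample.

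Condition on the first sample. If the indicators in $B$ were drawn from $\hat\pi$, Lemma 1 would give $|EU_{\mathbf w}-P(\mathbf w)|\le\beta P(\mathbf w)$. Couple those indicators with the true ones. By (4), the expectation changes by at most $4Ma^{-d}\sum_{i\in B}\delta_i$. The sample average has standard deviation at most $M/\sqrt N$. Therefore

$$E\|\hat P-P\|_1\le\beta+\frac{s^sM\,(1+8|B|a^{-d}s^{s+d})}{\sqrt N}.$$

This is at most $2\beta$ for some $N$ with $2N\le K^{k+1}/\beta^2$. By Markov's inequality, $\|\hat P-P\|_1\le8\beta$ with probability at least $3/4$. Enlarging $K$ bounds the number of operations as well.

**The effect.** Let $h_{\mathbf z}=P(\mathbf y\mid\mathbf x,\mathbf z)$ and $\hat h_{\mathbf z}=\hat P(\mathbf x,\mathbf y,\mathbf z)/\hat P(\mathbf x,\mathbf z)$, with $0/0=0$. Writing $\Delta=P-\hat P$, we have

$$P(\mathbf x,\mathbf z)(h_{\mathbf z}-\hat h_{\mathbf z})=(1-\hat h_{\mathbf z})\,\Delta(\mathbf x,\mathbf y,\mathbf z)-\hat h_{\mathbf z}\,\Delta(\mathbf x,\mathbf Y\ne\mathbf y,\mathbf z).$$

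Since $P(\mathbf z)\le P(\mathbf x,\mathbf z)/\kappa$ and $0\le\hat h_{\mathbf z}\le1$,

$$\Big|\sum_{\mathbf z}\hat P(\mathbf z)\hat h_{\mathbf z}-\sum_{\mathbf z}P(\mathbf z)h_{\mathbf z}\Big|\le(1+1/\kappa)\|\Delta\|_1.\qquad∎$$

### Proof of Theorem 4

Use the maximum rule and $\tau(C)=1\{|C|\le k\}$. Every factor in (3) is then nonnegative. Put $\lambda=1-1/\Gamma$ and $\rho=d\lambda<1$.

In the percolation of Lemma 1, $1-f_\tau$ is the probability that the open cluster has more than $k$ nodes. This requires more than $k$ successes among the first $s+dk$ tests of the exploration. Each test succeeds with conditional probability at most $\lambda$. Apply Markov's inequality to $\rho^{-J}$, where $J$ is the number of these successes:

$$0\le1-f_\tau\le\rho^k\exp\{\lambda(\rho^{-1}-1)(s+dk)\}\le e^s(\rho e^{1-\rho})^k.$$

Since $\rho e^{1-\rho}<1$, Proposition 1 applies with $k=O(\log(2/\varepsilon))$. ∎

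### The tree recursion

**Lemma 2.** Let $H$ be tree-like. For complex numbers $t_i$, define

$$Q_i=1+q_i\Big(t_i\prod_{j\text{ child of }i}Q_j-1\Big).$$

Then

$$\sum_C\prod_{i\in C}t_iq_i\prod_{i\in\partial C}(1-q_i)=\prod_{i\in A}Q_i.$$

*Proof.* A path from $A$ inside a cluster can be shortened to the unique path of Definition 5. So the clusters are exactly the ancestor-closed subsets of the forest.

An out-neighbor of a node $i$ in the forest is a root, an ancestor of $i$, or a child of $i$: if it is neither of the first two, appending it to the path to $i$ gives its own path. Hence $\partial C$ consists of the roots and the children of nodes in $C$ that lie outside $C$.

The identity follows by expanding $Q_i=(1-q_i)+t_iq_i\prod_jQ_j$ from the roots downward. ∎

**Lemma 3.** Let $H$ be tree-like and $L\ge1$. There is a taper of size $sd^L$ whose weight involves only nodes of depth less than $L$, and which satisfies

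$$|f_\tau-1|\le(1+\mu_L(H))^{|A|}-1\quad\text{on }[-\theta,\theta]^n.$$

*Proof.* Take $\tau(C)=\prod_{i\in C}t_i$, with $t_i=0$ at depth at least $L$. We choose the other $t_i\in[0,1]$ so that $|Q_i-1|\le\mu_{L-h}(i)$ at each depth $h<L$.

At depth $L-1$, put $t_i=1$ if $i$ has no child, and $t_i=0$ otherwise. Then $Q_i$ equals $1$ or $1-q_i$ respectively, as required.

At depth $h<L-1$, write $m_j=\mu_{L-h-1}(j)$ for the children $j$. By induction, $\prod_jQ_j$ lies between $\prod_j(1-m_j)$ and $\prod_j(1+m_j)$. The midpoint of this interval is at least 1; let $t_i$ be its reciprocal. Then $|t_i\prod_jQ_j-1|\le\bigoplus_jm_j$, and so $|Q_i-1|\le\mu_{L-h}(i)$.

Lemma 2 now gives the bound. A node with $t_i\neq0$ has depth less than $L$, and so do all its out-neighbors. ∎

### Proof of Theorem 1 (upper bound)

Use the taper of Lemma 3 with all centers equal to $(a+b)/2$. The weight involves only recorded variables. By (2), each $\pi_i$ that it uses is the same in both models at all parent values of positive probability, and these values are also the same. So a single weight $W$ satisfies $|E[W\mid\mathbf V]-1|\le\mu_L(H)$ in both models.

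The variables $\mathbf X$ and $\mathbf Z$ are fully observed. Hence the two models share $P(\mathbf z)$ and

$$E\big[W\,(1\{Y=y\}-\tfrac12)\mid\mathbf x,\mathbf z\big].$$

In each model this expectation is within $\mu_L(H)/2$ of $P(y\mid\mathbf x,\mathbf z)-\frac12$. By (1), the two effects differ by at most $\mu_L(H)$. ∎

### Proof of Theorem 2 (if)

Given $\varepsilon$, choose $L$ so that the bound in Lemma 3 is at most $\varepsilon/(8(1+1/\kappa))$ throughout $\mathcal H$. Proposition 1 gives a sample size that does not depend on $H$. ∎

### Proof of Theorem 3(a)

The taper of Lemma 3 is too large for a polynomial bound. We obtain one of logarithmic size by bounding the recursion of Lemma 2 at complex arguments.

**Lemma 4.** For $0\le r\le1/d$, let $\zeta(r)=\sqrt{1-d^2r^2}\,(1-r^2)^{-d/2}$. If complex numbers $w_1,\dots,w_d$ satisfy $|w_j-1|\le r$, then

$$\Big|\zeta(r)\prod_jw_j-1\Big|\le dr.$$

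*Proof.* The case $r=1/d$ is trivial, so assume $dr<1$. For $0\le r<1$, define

$$\mathcal L_r=\{u+\mathrm iv:\ |v|<\pi/2,\ \sqrt{1-r^2}\cosh u\le\cos v\}.$$

This set is convex. Expanding the square shows that the disc $|w-1|\le r$ equals $\sqrt{1-r^2}\,\exp(\mathcal L_r)$. For $|v|<\pi/2$, the defining inequality is equivalent to

$$\tanh^2u+\frac{\sin^2v}{\cosh^2u}\le r^2.\tag{5}$$

Let $u+\mathrm iv\in\mathcal L_r$. Then $d|v|\le d\arcsin r\le\arcsin(dr)<\pi/2$. Moreover,

$$|\tanh du|\le d|\tanh u|,\qquad|\sin dv|\le d|\sin v|,\qquad\cosh du\ge\cosh u.$$

By (5), $d\,\mathcal L_r\subseteq\mathcal L_{dr}$. By convexity, a sum of $d$ points of $\mathcal L_r$ lies in $d\,\mathcal L_r$. Hence $\zeta(r)\prod_jw_j$ lies in $\sqrt{1-d^2r^2}\,\exp(\mathcal L_{dr})$, which is the disc of radius $dr$ about 1. ∎

Now let $\rho=d\theta<1$ and $\delta=(1-\rho)^2/36$. Fix a tree-like $H$ and $q\in[-\theta,\theta]^n$, and put

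$$Q(t)=\sum_Ct^{|C|}\prod_{i\in C}q_i\prod_{i\in\partial C}(1-q_i).$$

**Step 1: $|Q(t)|\le2^s$ whenever $t$ is within $\delta$ of $[0,1]$.** Let $r_0=(1-\rho)/(6d)$. The function $\zeta$ is continuous, with $\zeta(1/d)=0$ and $\zeta(r_0)\ge1-d^2r_0^2=1-\delta$. So some $r\in[r_0,1/d]$ satisfies

$$|t-\zeta(r)|\le2\delta\le(1-\rho)dr/3.$$

Take all $t_i=t$ in Lemma 2. We show $|Q_i-1|\le r$ by induction from the leaves. Pad the product over the children of $i$ with ones, so that it has $d$ factors. Its modulus is at most $(1+1/d)^d<3$. By Lemma 4,

$$|Q_i-1|\le\theta\big(dr+3|t-\zeta(r)|\big)\le\rho(2-\rho)r\le r.$$

Thus $|Q(t)|\le(1+r)^{|A|}\le2^s$.

**Step 2: the taper.** Let

$$\Lambda=\frac3\delta,\qquad\alpha=1-e^{-\Lambda},\qquad\varphi(w)=-\frac{\log(1-\alpha w)}{\Lambda},\qquad\gamma=\frac{1-e^{-\Lambda}/2}{\alpha}>1.$$

For $|w|\le\gamma$, the number $1-\alpha w$ has positive real part and modulus in $[e^{-\Lambda}/2,\,2]$. So $\varphi(w)$ is within $(\log2+\pi/2)/\Lambda<\delta$ of $[0,1]$. By Step 1, $|Q(\varphi(w))|\le2^s$ on this disc.

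The series $\varphi$ has nonnegative coefficients, with $\varphi(0)=0$ and $\varphi(1)=1$. It is therefore the generating function of a positive integer random variable. Let $\xi_1,\xi_2,\dots$ be independent copies, and set

$$\tau(C)=\Pr(\xi_1+\dots+\xi_{|C|}\le k).$$

This is a taper of size $k$, and $f_\tau(q)$ is the sum of the Taylor coefficients of $Q\circ\varphi$ up to degree $k$. The sum of all the coefficients is $Q(1)=1$, by Lemma 1. Cauchy's estimate gives

$$|f_\tau(q)-1|\le\frac{2^s\gamma^{-k}}{\gamma-1}.$$

Proposition 1 with the midpoint rule now applies for $k=O(\log(2/\varepsilon))$.

Finally, every node of a cluster of size at most $k$ lies within distance $k-1$ of $A$. These clusters and their boundaries are therefore the same in $H$ and in $H_k$, so it suffices that $H_k$ be tree-like. ∎

## Appendix B: Proofs of the Lower Bounds

Let $b=a\Gamma\le1$ and $p=2ab/(a+b)=a(1+\theta)$. Under (L), $p\le2/3$, and so

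$$kp^k\le8/9\quad\text{for every integer }k\ge1.\tag{6}$$

We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure.

### Gadgets

Take a finite rooted tree whose nodes carry variables with values $\pm1$. A leaf has response probability $a$. Any other node has response probability $a$ if the product of its children's values is $+1$, and $b$ otherwise.

Let $\Omega$ be the set of assignments to the non-root variables, and let $O$ be the part of the record that concerns them. For a signed measure $F$ on $\Omega$, define

$$(TF)(o)=\sum_{\omega\in\Omega}F(\omega)\,P(R_{\mathrm{root}}=1,\ O=o\mid\omega).$$

A *gadget* is such a tree with nonnegative measures $F^+,F^-$ on $\Omega$ that satisfy

$$\|F^+\|+\|F^-\|=1,\qquad\|TF^+\|=\|TF^-\|=p/2.$$

Its *bias* is $m=\|F^+\|-\|F^-\|$, and its *leak* is $\eta=\|TF^+-TF^-\|$.

**Lemma 5 (From Gadgets to Models).** Suppose the tree of a gadget with $m>0$ is a subgraph of $H$, directed away from a node of $A$. Then there are two regular models with response graph $H$ and the same m-graph and response probabilities, whose effects differ by $m$ and whose record distributions have total variation distance $\eta$. Consequently $N(H,\varepsilon)\ge1/(2\eta)$ for $\varepsilon<m/2$.

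*Proof.* Let $Y$ be the root variable and let $X$ be a fully observed uniform sign. Independently of $X$, draw a sign $\sigma$ and an assignment $\omega$ with $P(\sigma=\pm1,\omega)=F^\pm(\omega)$. Put $Y=\sigma X$ in the first model and $Y=-\sigma X$ in the second. Variables outside the tree are independent uniform signs with response probability $a$. Each response probability ignores any parents that are not children in the tree.

For the causal graph, take a complete DAG on $\mathbf V_m$ with $Y$ last, and add $X\to Y$. After $\sigma$ is summed out, both laws factorize over this graph. The other root variables form a valid adjustment set $\mathbf Z$ with $P(x\mid\mathbf z)=1/2$. The two values of $P(Y=1\mid do(X=1))$ are $(1\pm m)/2$.

The record distributions agree on $R_Y=0$. Given $X=x$, the event $\{R_Y=1,Y=y,O=o\}$ has probability $TF^{xy}(o)$ in the first model and $TF^{-xy}(o)$ in the second. So the total variation distance is $\eta$.

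An estimator that is within $\varepsilon<m/2$ with probability at least $3/4$ in both models forces the two laws of $N$ records to have total variation distance at least $1/2$. Hence $N\eta\ge1/2$. ∎

Mixing both laws of $\mathbf V$ with the uniform law, with weight $t$, makes them strictly positive and multiplies the difference and the distance by $1-t$. The lower bounds therefore do not rely on zero probabilities.

**Lemma 6 (Joining Trees).** Attach $k\ge1$ trees, with assignment sets $\Omega_j$ and operators $T_j$, below a new root. Let $\Phi^+,\Phi^-$ be nonnegative measures on $\prod_j\Omega_j$ with $\|\Phi^+\|+\|\Phi^-\|=1$. Then the new tree carries a gadget with

$$m=\theta\,(\|\Phi^+\|-\|\Phi^-\|),\qquad\eta=p\,\big\|(T_1\otimes\dots\otimes T_k)(\Phi^+-\Phi^-)\big\|.$$

*Proof.* Let $U^\pm$ be the uniform distribution on the values of the $k$ children whose product is $\pm1$. Set

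$$F^\pm=\frac b{a+b}\,U^+\otimes\Phi^\pm+\frac a{a+b}\,U^-\otimes\Phi^\mp.$$

The total mass is 1, and the bias is as stated because $(b-a)/(a+b)=\theta$.

Multiplying $F^\pm$ by the response probability of the new root gives

$$\frac p2\,(U^+\otimes\Phi^\pm+U^-\otimes\Phi^\mp).$$

Each of these two measures has mass $p/2$, and their difference is

$$\frac p2\,(U^+-U^-)\otimes(\Phi^+-\Phi^-).$$

No indicator below the new root depends on the values of its $k$ children. If a child is missing from the record, its value is summed out, and this annihilates $U^+-U^-$. On the records in which all $k$ children are observed, we obtain

$$\frac p2\,(U^+-U^-)\otimes(T_1\otimes\dots\otimes T_k)(\Phi^+-\Phi^-).$$

Since $\|U^+-U^-\|=2$, the leak is as stated. ∎

We apply Lemma 6 in three ways.

**Start.** Attach one leaf, for which $\Omega_1$ is a single point. Let $\Phi^+$ have mass 1 and let $\Phi^-=0$. This gives $m=\theta$ and $\eta\le p$. If the leaf and its indicator are removed from the record, then $O$ is trivial and $\eta=0$.

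**Amplify.** Given $k$ gadgets with biases $m_j$ and leaks $\eta_j$, take $\Phi^\pm=J^{-1}\bigotimes_jF_j^\pm$, where

$$J=2^{-k}\Big(\prod_j(1+m_j)+\prod_j(1-m_j)\Big)\ge2^{1-k}.$$

The inequality holds because all our biases are nonnegative. Replacing one factor at a time gives

$$\Big\|\bigotimes_jT_jF_j^+-\bigotimes_jT_jF_j^-\Big\|\le(p/2)^{k-1}\sum_j\eta_j.$$

The new gadget therefore has

$$m=\theta\bigoplus_jm_j,\qquad\eta\le p^k\sum_j\eta_j.\tag{7}$$

**Square.** Given two copies of a gadget with bias $m$ and leak $\eta$, take

$$\Phi^+=F^+\otimes F^++F^-\otimes F^-,\qquad\Phi^-=F^+\otimes F^-+F^-\otimes F^+.$$

Then $\Phi^+-\Phi^-=(F^+-F^-)^{\otimes2}$. The new gadget has bias $\theta m^2$ and leak $p\eta^2$.

**Lemma 7.** Let $H$ be tree-like, $L\ge1$ and $\mu_L(i)>0$. Some subtree of depth $L$ rooted at $i$ carries a gadget with bias $\mu_L(i)$. Under (L), its leak is at most $(8/9)^L$. If the nodes $L$ levels below $i$ are removed from the record, its leak is 0, with or without (L).

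*Proof.* For $L=1$, use Start with one child of $i$. For $L>1$, apply Amplify to the gadgets of the children $j$ with $\mu_{L-1}(j)>0$. The claims follow by induction from (6) and (7). The proofs of Lemmas 5 and 6 and of (7) are unchanged when the deepest level is removed from the records of the attached gadgets. ∎

### Proof of Theorem 1 (lower bound)

If $\mu_L(H)=0$ there is nothing to prove. Otherwise, Lemmas 5 and 7 give two models with all $\pi_i\in\{a,b\}$ and the same recorded distribution, whose effects differ by $\mu_L(H)$. ∎

### Proof of Theorem 2 (only if)

By Lemmas 5 and 7,

$$N(H,\varepsilon)\ge\tfrac12(9/8)^L\qquad\text{whenever }\varepsilon<\mu_L(H)/2.\tag{8}$$

If the criterion fails, there is $\varepsilon>0$ such that, for arbitrarily large $L$, some $H\in\mathcal H$ has $\mu_L(H)>2\varepsilon$. Then (8) shows that $N(H,\varepsilon)$ is unbounded on $\mathcal H$. ∎

### Proof of Theorem 3(b) and (c)

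Let $g(m)=\theta\tanh(d\operatorname{artanh}m)$, with $g(1)=\theta$. This function is continuous and increasing on $[0,1]$. Let $m_0=1$ and $m_{L+1}=g(m_L)$. Every tree-like graph has $\mu_L(H)\le m_L$, with equality for the complete $d$-ary tree of depth $L$.

**(b)** Here $\theta=1/d$. Since $\tanh(dh)<d\tanh h$ for $h>0$, we have $g(m)<m$ on $(0,1]$, and so $m_L\to0$. The "if" part of Theorem 2, which does not use (L), shows that $N_d(\varepsilon)$ is finite.

Put $y_L=dm_L$. Then $y_1=1$ and

$$y_{L+1}\ge\tanh y_L\ge\frac{y_L}{\sqrt{1+y_L^2}}.$$

Hence $y_{L+1}^{-2}\le y_L^{-2}+1$, which gives $m_L\ge1/(d\sqrt L)$. Apply (8) with the largest integer $L<(2d\varepsilon)^{-2}$.

**(c)** Here $g'(0)=d\theta>1$. Choose $m_*\in(0,\theta]$ and $\gamma>1$ such that $g(m)\ge\gamma m$ on $[0,m_*]$. By monotonicity, $g(m)\ge\min(\gamma m,m_*)$ on $[0,1]$. Choose an integer $\ell\ge1$ with $\gamma^\ell\theta m_*^2\ge m_*$.

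Begin with the Start gadget, which has bias at least $m_*$ and leak at most $2/3$. A *round* consists of one Square step followed by $\ell$ Amplify steps, each applied to $d$ copies of the current gadget.

The Square step leaves a bias of at least $\theta m_*^2$ and replaces the leak by at most its square. The Amplify steps restore the bias to at least $m_*$. By (6) and (7), they do not increase the leak. After $j$ rounds the gadget therefore has

$$\text{depth }1+j(\ell+1),\qquad m\ge m_*,\qquad\eta\le(2/3)^{2^j}.$$

Every node has at most $d$ children. So the gadget embeds in the complete $d$-ary tree of depth $L$ for $j=\lfloor(L-1)/(\ell+1)\rfloor$. With $\varepsilon_0=m_*/3$, Lemma 5 gives

$$N(H,\varepsilon_0)\ge\tfrac12(3/2)^{2^j}\ge\exp(e^{cL})$$

for all large $L$. The complete tree has $n\le2d^L$ nodes, so for that tree the bound is $\exp(n^{\Omega(1)})$. ∎
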